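# Cooperative Multi-Agent Graph Bandits: Minimax Regret and the Dependence on Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the multi-agent graph bandit problem of Paschalidis, Zhang, and Li, in which $N$ agents collect weighted random rewards for $T$ steps on a graph with $K$ nodes and diameter $D$. They proved a regret bound of $O(\gamma N\log(T)[\sqrt{KT}+DK])$, where $\gamma$ bounds the weight per agent, and asked whether its dependence on $N$ can be improved. For general weights, we obtain $O(\gamma N\sqrt{KT})$ on every connected graph, except in a polylogarithmic window of horizons around $KN^2$, where we lose a factor $O(\log^{3/4}(2+D/N))$. We also prove that linear growth in $N$ is unavoidable. For concave nondecreasing weights, we obtain $O(\sqrt{NKT}+N\sqrt{T\log K})$ plus a travel cost independent of $T$, and we show that both leading terms are necessary. In particular, the minimax regret of a single agent is $\Theta(\sqrt{KT})$ on every connected graph.

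## I. INTRODUCTION

In the Multi-Armed Bandit (MAB) problem, a learner repeatedly samples one of $K$ unknown reward distributions. Its minimax regret over $T\ge K$ rounds is $\Theta(\sqrt{KT})$ [3], [4].

A mobile learner must also travel between arms. Zhang, Johansson, and Li [2] model this by placing the arms on a graph of diameter $D$, and they obtain regret $O(\sqrt{KT\log T}+DK\log T)$. Paschalidis, Zhang, and Li [1] extend the model to $N$ cooperating agents, where a node occupied by $c$ agents has its reward multiplied by a known weight $f_k(c)\le\gamma c$. Their algorithm, `Multi-G-UCB`, has regret
$$O\big(\gamma N\log(T)[\sqrt{KT}+DK]\big).\tag{1}$$
We know of no improvement to either bound. On a path, both are trivial until $T$ exceeds order $K^2$.

Several neighboring problems are better understood. Unweighted combinatorial semi-bandits admit regret $O(\sqrt{NKT\log T})$ by optimism [5] and $O(\sqrt{NKT})$ by mirror descent [6], but these algorithms change actions freely. Shareable arms with unknown capacities are studied in [7], also without travel. Simchi-Levi and Xu [8] visit arms along a Hamiltonian path to meet a single learner's switching budget. Recent work on local movement treats one agent on a changing graph [9].

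**Our Contributions.** We give two algorithms and corresponding lower bounds.

- For general weights, `Block-UCB` removes the term $DK\log T$ from (1). It also removes the remaining logarithm outside a narrow window of horizons, and reduces it inside that window.
- For concave nondecreasing weights, `Auction-UCB` improves the leading term of (1) by a factor of order $\log(T)\sqrt{\min\{N,K/\log K\}}$.
- Our lower bounds hold on every connected graph and match these guarantees up to constants for long horizons. This answers the question of [1]: the factor $N$ cannot be improved for general weights, but it can under diminishing returns.

Section II states the model, Section III describes the algorithms, and Section IV presents the results and proof ideas. Full proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Multi-Agent Graph Bandit

We use the model of [1]. Let $G$ be a known, connected, undirected graph with self-loops, node set $[K]$, $K\ge2$, and diameter $D$. Node $k$ has an unknown reward distribution on $[0,1]$ with mean $\mu_k$. The $N$ agents start at arbitrary nodes, share all observations, and each traverse one edge per step.

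Let $C_t=(c_{1,t},\dots,c_{K,t})$ count the agents at each node at time $t$. Every occupied node reveals one independent sample $X_{k,t}$, and the team earns $\sum_k f_k(c_{k,t})X_{k,t}$. The known weights satisfy
$$f_k(1)=1,\qquad 0\le f_k(c)\le\gamma c\quad(0\le c\le N).$$
Nonnegativity is used implicitly in [1]. Write $V(C,v)=\sum_k f_k(c_k)v_k$, and let $C^*$ maximize $V(C,\mu)$ over allocations of $N$ agents. The expected regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big[V(C^*,\mu)-V(C_t,\mu)\big].$$
Each summand lies in $[0,\gamma N]$. We assume $T\ge K$, since otherwise every policy has regret at most $\gamma N\sqrt{KT}$. The symbols $O$, $\lesssim$, and $\gtrsim$ hide only absolute constants.

Sekanina's theorem [10] states that the nodes of a finite connected graph can be ordered so that consecutive nodes are at distance at most three. We label the nodes in such an order, so
$$\operatorname{dist}(k,k')\le\min\{3|k-k'|,D\}.\tag{2}$$

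### B. Examples

*1) Diminishing returns.* We call the weights *concave* if the increments $g_{k,i}=f_k(i)-f_k(i-1)$ satisfy
$$1=g_{k,1}\ge g_{k,2}\ge\dots\ge g_{k,N}\ge0.$$
This describes service robots whose coverage overlaps. It includes $f_k(c)=\min\{c,1\}$, $f_k(c)=c$, and the logarithmic weights simulated in [1].

*2) Team tasks.* A task may become more productive when the entire team is present:
$$f_k(c)=c\quad(c<N),\qquad f_k(N)=\gamma N.\tag{3}$$
Here the agents pay for exploring separately even when all nodes are equally good.

## III. MULTI-AGENT GRAPH BANDIT LEARNING

### A. Confidence Indices

Each algorithm uses an accuracy parameter $\epsilon$. If its prescribed value exceeds one, the claimed regret bound holds for every policy, so we assume $\epsilon\le1$.

The algorithms record only designated samples. Let $\hat\mu_{k,n}$ be the mean of the first $n$ recorded samples of node $k$, and set
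$$\beta(n)=\epsilon(n\epsilon^2)^{-3/5},\qquad r(n)=8\beta(n)+4\sqrt{\ln(K)/n}.$$
Starting from $U_{k,0}=1$ and $L_{k,0}=0$, define
$$U_{k,n}=\min\Big\{1,\min_{m\in\{1,2,4,\dots\},\,m\le n}[\hat\mu_{k,m}+\beta(m)]\Big\},\qquad L_{k,n}=\max_{1\le i\le n}\big(U_{k,i}-r(i)\big)^+.$$
As in MOSS [4], the bonus controls the expected amount of underestimation, which avoids a factor $\log T$. The upper index never increases and the lower index never decreases. We write $U$ and $L$ for the vectors of current indices.

### B. Algorithm for General Weights

`Block-UCB` corrects its allocation within intervals of labels, so that local changes require only local travel. Set
$$M=\min\{N,D\},\qquad \ell=1+\lceil\log_2(D/M)\rceil,\qquad \rho=\frac{\sqrt{T/K}}{M},$$
$$\Lambda=\max\Big\{1,\min\big\{(\rho\ell)^{1/3},\,\ell\rho^{-1/5}\big\}\Big\},\qquad \epsilon=\Lambda\sqrt{K/T},\qquad n_0=\lceil32\epsilon TM/K\rceil.\tag{4}$$
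Let $h=1$ if $\Lambda^3\ge\rho\ell$ (the *flat case*), and $h=\ell$ otherwise (the *deep case*).

We arrange the nodes in a tree of *blocks*. The blocks of height $0$ are the singletons. For $1\le j<h$, the blocks of height $j$ are successive intervals of $M2^{j-1}$ labels, the last possibly shorter. The only block of height $h$ is $[K]$.

For a block $I$, let $b_I$ be the number of agents allocated to it, and define
$$V_I(b,v)=\max\Big\{\sum_{k\in I}f_k(c_k)v_k:\ \sum_{k\in I}c_k=b\Big\}.$$
The *defect* of a block of positive height is the value lost by its current division of agents among its children:
$$\sigma_I=V_I(b_I,U)-\sum_{J\text{ child of }I}V_J(b_J,U).$$
The block is *stale* if $\sigma_I>\gamma b_I\epsilon/h$. To *solve* $I$ is to replace the allocation inside it by one attaining $V_I(b_I,U)$. Dynamic programming computes all these values in $O(KN^2)$ operations.

**Algorithm 1: `Block-UCB`**

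1. *Initialization.* Divide the labels among $M$ agents in intervals of length at most $\lceil K/M\rceil$. Each agent visits its nodes in order and records $n_0$ samples at each.
2. In episode $e=1,2,\dots$:
   - If $e=1$, solve $[K]$. Otherwise, solve every stale block that has no stale ancestor. Call each of these later solves a *repair*.
   - Move the agents of each solved block to their new nodes along shortest paths, recording nothing.
   - Stay for $n_0$ steps and record the samples of all occupied nodes.

**Remark 1 (Short Horizons).** When $T$ is small, it can be better to explore once and commit. Run the initialization with $\min\{N,K\}$ agents and $n_0=\lceil(T^2\ln(K)/q^2)^{1/3}\rceil$, where $q=\lceil K/N\rceil$. Then move to an empirically best allocation and stay there. We call this standard strategy `Commit`.

### C. Algorithm for Concave Weights

We represent node $k$ by $N$ *slots* $(k,1),\dots,(k,N)$, where slot $(k,i)$ is worth $g_{k,i}\mu_k$. The agents hold distinct slots, and all other slots are *free*. Only the first agent at a node produces information. We therefore value first slots optimistically and all others pessimistically. A related separation of exploration from commitment appears in [7].

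Set
$$\epsilon=\sqrt{\frac{K/N+\log_2K}{T}},\qquad Q=\lceil K/D\rceil,\qquad H=1+\ln Q.$$
Divide the labels into $Q$ intervals of length at most $D$, called *zones*. Phase $j=0,\dots,\lfloor\log_2T\rfloor$ has length $t_j=2^j$ and resolution
$$\delta_j=\epsilon(T/t_j)^{3/5}+32DH/t_j.$$

Let $L^j$ be the lower index vector at the start of phase $j$. During that phase, slot $(k,1)$ has as its *score* the current $U_k$, while slot $(k,i)$ with $i\ge2$ has the fixed score $g_{k,i}L_k^j$. A slot's *level* is $\lfloor\text{score}/\delta_j\rfloor$. The *price* $p$ is the highest level of a free slot. A zone is *open* if it contains a free slot of level $p$.

**Algorithm 2: `Auction-UCB`, phase $j$**

1. Assign the agents to $N$ slots of highest level.
2. In each step, an agent away from its slot's node moves toward it along a shortest path. Any other agent stays, and records the sample if it holds a first slot.
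3. After each step, while some agent's slot has level below $p$, that agent *trades*:
   - If it has already traded at this price in this phase and its zone is still open, it keeps that zone. Otherwise, it *enters* an open zone with the fewest entries at this price in this phase.
   - It takes a free level-$p$ slot with the smallest node label in that zone and releases its old slot. The price is then updated.

The rule for entering zones and its harmonic-sum analysis are adapted from load balancing in collective tree exploration [11].

## IV. MAIN RESULTS

All three theorems hold for every connected graph, all starting positions, and all $T\ge K$.

**Theorem 1 (General Weights).** *With $\Lambda$ and $\ell$ as in Section III-B, `Block-UCB` satisfies*
$$\mathcal R(T)\le O\big(\gamma N\Lambda\sqrt{KT}\big).$$
*Here $\Lambda\le\ell^{3/4}$ always, and $\Lambda=1$ unless both $D>N$ and $KN^2\ell^{-2}<T<KN^2\ell^{10}$. In addition, `Commit` satisfies*
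$$\mathcal R(T)\le O\Big(\gamma N\big[D+(\lceil K/N\rceil T^2\log K)^{1/3}\big]\Big).$$

**Theorem 2 (Concave Weights).** *For concave weights, `Auction-UCB` satisfies*
$$\mathcal R(T)\le O\Big(\sqrt{NKT}+N\sqrt{T\log K}+ND\log(2K/D)\log(2N)\Big).$$

**Theorem 3 (Lower Bounds).** *In each of the following settings, every policy has the stated regret for some Bernoulli reward distributions.*

*(a) For $N\ge2$, $\gamma\ge2$, and the weights (3),*
$$\mathcal R(T)\gtrsim\gamma N\min\Big\{\sqrt{KT},\ D+(\lceil K/N\rceil T^2)^{1/3}\Big\}.$$

*(b) For $N\ge1$ and $f_k(c)=c$,*
$$\mathcal R(T)\gtrsim\sqrt{NKT}+N\sqrt{T\log K}+ND.$$

Since $\ell\lesssim\log T$, the bound for `Block-UCB` improves (1) at every horizon. For $N,\gamma\ge2$, Theorems 1 and 3(a) determine the minimax regret over general weights within a factor $O(\log^{3/4}K)$. Once $T\ge KN^2\ell^{10}$, it is $\Theta(\gamma N\sqrt{KT})$.

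Over concave weights, the minimax regret is $\Theta(\sqrt{NKT}+N\sqrt{T\log K})$ whenever $T\ge NK\log_2^2(2N)$, because $D\log(2K/D)\lesssim K$. Taking $N=1$ gives $\Theta(\sqrt{KT})$ for all $T\ge K$. This removes both the logarithm and the diameter term from the bound of [2].

*Proof Ideas.* The argument has four steps.

**Step 1: Cost of Optimism.** Each upper index decreases to a limit whose expected distance from $\mu_k$ is $O(\epsilon)$. Staying at nearly index-optimal allocations then costs $O(\gamma N[\epsilon T+K/\epsilon])$. For concave weights, only one agent per node is optimistic, so the term $K/\epsilon$ loses its factor $N$.

**Step 2: Travel under General Weights.** A block becomes stale only after a child loses value at its current agent count. Each child has only $N$ nonzero counts, and initialization limits the value it can lose at each. Since the number of blocks is inversely proportional to their length, the resulting travel bound is the same at every height.

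**Step 3: Travel under Concave Weights.** Within a phase, the price only falls. If $m$ agents trade at one price, they travel $O(K+mDH)$ steps in total. The number of levels through which agents fall is controlled by a gap between optimistic and pessimistic values, whose expectation is $O(N\delta_j)$ in phase $j$.

**Step 4: Lower Bounds.** Under (3), the team either stays together and receives one sample per step, or separates and loses a constant fraction of its reward. We combine this tradeoff with the change-of-measure argument of [3]. A similar tradeoff occurs for paid observations [12].

**Remark 2 (Unknown Horizon).** Our algorithms use $T$, whereas `Multi-G-UCB` does not. Restarting with horizons $K,2K,4K,\dots$ preserves the bound for `Block-UCB` up to a constant, since $\Lambda\sqrt{KT}$ is formed by maxima and minima of multiples of $T^{2/5}$, $T^{1/2}$, and $T^{2/3}$. In Theorem 2, restarting multiplies only the last term by $O(\log T)$.

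## V. CONCLUSIONS AND FUTURE WORK

We have determined the long-horizon minimax regret of multi-agent graph bandits up to constants, both for concave weights and for general weights with $\gamma\ge2$. At shorter horizons, logarithmic gaps remain for general weights and in the travel term of Theorem 2. In particular, we have not shown that $\Lambda$ can always be replaced by a constant. Other directions include the optimal rate for nonconcave weights with $\gamma$ close to one, decentralized coordination, and numerical evaluation of the algorithms.

## APPENDIX

### A. PROPERTIES OF THE INDICES

The decision to record a sample is made before the sample is seen. We may therefore draw an infinite i.i.d. sequence for each node in advance and reveal its terms as samples are recorded. Define
$$u_k=\lim_{n\to\infty}U_{k,n},\qquad z_{k,n}=U_{k,n}-u_k,\qquad \xi=\max_k\sup_n(L_{k,n}-u_k)^+.$$
The residual $z_{k,n}$ lies in $[0,1]$ and is nonincreasing in $n$.

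**Lemma 1 (Index Estimates).** *For every node $k$:*

*(a) $\mathbb P(z_{k,n}>2\beta(n)+2y)\le4\exp(-ny^2)$ for $n\ge1$ and $y\ge0$.*

*(b) $0\le u_k\le\mu_k$ almost surely, and $\mathbb E[\mu_k-u_k]\lesssim\epsilon$.*

*(c) $\mathbb E\sum_{n\ge0}(z_{k,n}-\delta)^+\lesssim\epsilon^{-1/3}\delta^{-2/3}$ for $\delta\ge\epsilon$.*

*(d) $\mathbb E\xi\lesssim\epsilon$.*

*Proof.* Throughout, $m$ ranges over powers of two. Substituting $x_m=m\epsilon^2$ gives
$$\sum_m m^{-1/2}\exp(-m\beta(m)^2)=\epsilon\sum_m x_m^{-1/2}\exp(-x_m^{-1/5})\lesssim\epsilon,\tag{5}$$
since the last summand is $O(\min\{x_m,x_m^{-1/2}\})$.

(a) Choose $m\le n<2m$ and let $Z=\sup_{i\ge0}|\hat\mu_{k,2^im}-\mu_k|$. Then $U_{k,n}\le\mu_k+Z+2\beta(n)$ and $u_k\ge\min\{U_{k,n},\mu_k-Z\}$. Hence $z_{k,n}\le2Z+2\beta(n)$. By Hoeffding's inequality,
$$\mathbb P(Z>y)\le2\sum_{i\ge0}\exp(-2^iny^2)\le4\exp(-ny^2)$$
whenever $\exp(-ny^2)\le1/2$. Otherwise the claim is trivial.

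(b) The first assertion follows from the strong law of large numbers and $\beta(m)\to0$. For the second, use
$$\mu_k-u_k\le\sum_m(\mu_k-\hat\mu_{k,m}-\beta(m))^+.$$
The $m$th term has expectation at most $\int_0^\infty\exp(-2m(\beta(m)+y)^2)\,dy$, which is at most the $m$th term of (5).

(c) The sum vanishes for $\delta>1$, so assume $\delta\le1$. The term $n=0$ is at most one. For $n\ge1$,
$$(z_{k,n}-\delta)^+\le(2\beta(n)-\delta/2)^++(z_{k,n}-2\beta(n)-\delta/2)^+.$$
The first part vanishes beyond $n_1=4^{5/3}\epsilon^{-1/3}\delta^{-5/3}$, so it sums to at most $5\epsilon^{-1/5}n_1^{2/5}\lesssim\epsilon^{-1/3}\delta^{-2/3}$. By (a), the second part has expected sum at most
$$8\int_{\delta/4}^\infty\sum_{n\ge1}\exp(-ny^2)\,dy\le\frac{32}{\delta}\le32\epsilon^{-1/3}\delta^{-2/3}.$$

(d) For $m\le n<2m$, we have $z_{k,n}=z_{k,m}$ and $r(n)\ge r(m)/2$. Thus $\xi\le\sum_{k,m}(z_{k,m}-r(m)/2)^+$. Part (a) gives
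$$\mathbb P(z_{k,m}-r(m)/2>2y)\le4K^{-1}\exp(-m\beta(m)^2-my^2).$$
Integrate over $y$, sum over $k$ and $m$, and apply (5). ∎

### B. PROOF OF THEOREM 1

Let $U^e$ be the index vector at the start of episode $e$. Let $C^e$ and $b_I^e$ be the allocation and block counts after that episode's solves.

**Lemma 2 (Near-Optimality).** *For every episode $e$ and block $J$,*
$$V_J(b_J^e,U^e)\le\sum_{k\in J}f_k(c_k^e)U_k^e+\gamma\epsilon b_J^e.$$

*Proof.* Solving a block sets its defect and those of its descendants to zero, and changes no other defect. Thus no stale block remains. The difference between the left side and the displayed sum telescopes to the sum of the defects of $J$ and its descendants. Each of at most $h$ heights contributes at most $\gamma b_J^e\epsilon/h$. ∎

Fix $y>0$ with $n_0y^2\ge1$, and put $\tau=2\beta(n_0)+2y$. Call a pair $(k,e)$ *bad* if $c_k^e>0$ and $U_k^e-u_k>\tau$. Let $B$ be the number of bad pairs. At the start of the $i$th episode in which a node is occupied, it has $in_0$ recorded samples. Lemma 1(a) therefore gives
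$$\mathbb EB\le4K\sum_{i\ge1}\exp(-in_0y^2)\le8K\exp(-n_0y^2).\tag{6}$$

**Lemma 3 (Repair Time).** *Let $W$ be the total number of steps spent moving for repairs. In the flat case, $W\le DB$ provided $\tau\le\epsilon$. In the deep case,*
$$W\le12DB+12KM\ell^2(1+\tau/\epsilon).$$

*Proof.* Consider a repair of $I$ in episode $e'$. Let $e<e'$ be the last episode in which $I$ or an ancestor was solved, and call $\{e,\dots,e'-1\}$ the repair's *window*. The counts in $I$ and in its children are constant on this window. The defect of $I$ was zero in episode $e$, and $V_I(b_I,U)$ cannot increase. Hence
$$\sum_{J\text{ child of }I}\big[V_J(b_J,U^e)-V_J(b_J,U^{e'})\big]>\gamma b_I\epsilon/h.\tag{7}$$
Different repairs of the same block have disjoint windows.

In the flat case, the children are singletons. By (7), some node occupied in episode $e$ has $U_k^e-u_k>\epsilon\ge\tau$. Each repair thus has its own bad pair and takes at most $D$ steps.

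In the deep case, $D\le M2^{h-1}<2D$. By (2), a repair at height $j$ takes at most $3M2^{j-1}$ steps. Call a repair of $I$ *clean* if there is no bad pair $(k,i)$ with $k\in I$ and $i$ in its window. Each bad pair spoils at most one repair per height. Repairs that are not clean therefore take at most $B\sum_{j=1}^h3M2^{j-1}\le12DB$ steps.

To count clean repairs, define
$$d_{J,i}=\frac{V_J(b_J^i,U^i)-V_J(b_J^i,U^{i+1})}{\gamma b_J^i}\ge0$$
when $b_J^i>0$. Call $(J,i)$ *good* if $b_J^i>0$ and no $(k,i)$ with $k\in J$ is bad. By (7) and $b_J\le b_I$, a clean repair accounts for more than $\epsilon/h$ of the sum of $d_{J,i}$ over good pairs one height below it. Different repairs use different pairs.

If $(J,i)$ is good and $b_J^i=b$, Lemma 2 yields
$$V_J(b,U^i)\le V_J(b,u)+\gamma b(\tau+\epsilon).$$
The sequence $V_J(b,U^i)$ is nonincreasing and bounded below by $V_J(b,u)$. For fixed $J$ and $b$, the good terms $d_{J,i}$ consequently sum to at most $\tau+\epsilon$.

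If $j\ge2$, then $M=N$ and there are at most $4K/(M2^{j-1})$ blocks of height $j-1$. Summing over these blocks and over $b\in[N]$ bounds their good terms by $4K(\tau+\epsilon)/2^{j-1}$. The same bound holds for $j=1$: since $d_{\{k\},i}\le U_k^i-U_k^{i+1}$, the good terms of a singleton sum to at most $\tau$ over all counts together.

There are thus at most $4Kh(1+\tau/\epsilon)/2^{j-1}$ clean repairs at height $j$. Multiply by $3M2^{j-1}$ and sum over the $h=\ell$ heights. ∎

We now bound the three sources of regret. From (4),
$$\epsilon T=\Lambda\rho KM,\qquad K\le K/\epsilon\le\epsilon T,\qquad x:=n_0\epsilon^2\ge32\Lambda^3/\rho.$$

*Initialization.* Together with the first move, initialization takes at most $2D+\lceil K/M\rceil(n_0+3)\lesssim\epsilon T$ steps.

*Repairs.* In the flat case, $x\ge32\max\{\ell,1/\rho\}$. Choose $y=\epsilon/4$. Then $\tau\le\epsilon$ and $n_0y^2\ge\ell+1/\rho$. Using $\exp(-\ell)\le M/D$ and $\exp(-1/\rho)\le\rho$ in (6), we obtain $\mathbb EW\le8KM\rho\le8\epsilon T$.

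In the deep case, $\Lambda<(\rho\ell)^{1/3}$, so (4) forces $\ell\le\Lambda\rho^{1/5}$. Together these inequalities give $1\le\Lambda\le\rho^{3/5}$. Choose $y=\sqrt{\ell/n_0}$. Then $D\,\mathbb EB\le8KM\le8\epsilon T$ and $\tau/\epsilon=2x^{-3/5}+2\sqrt{\ell/x}$. Moreover,
$$\ell^2\le\Lambda^2\rho^{2/5}\le\Lambda\rho,\qquad \ell^2x^{-3/5}\le\Lambda^{1/5}\rho,\qquad \ell^{5/2}x^{-1/2}\le\Lambda\rho.$$
Lemma 3 again gives $\mathbb EW\lesssim\Lambda\rho KM=\epsilon T$. Initialization and repairs therefore cost $O(\gamma N\epsilon T)$ in both cases.

*Sampling.* Apply Lemma 2 to $[K]$, and use $u\le U^e$ and $u\le\mu$. A stationary step of episode $e$ has regret at most
$$V(C^*,\mu-u)+\gamma N\epsilon+V(C^e,U^e-u)\le V(C^*,\mu-u)+2\gamma N\epsilon+\gamma N\sum_{k:c_k^e>0}(U_k^e-u_k-\epsilon)^+.$$
Over all stationary steps, node $k$ contributes to the last sum at most
$$n_0\sum_{i\ge1}(z_{k,in_0}-\epsilon)^+\le\sum_{n\ge1}(z_{k,n}-\epsilon)^+.$$
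By Lemma 1(b) and (c), the expected sampling regret is $O(\gamma N[\epsilon T+K/\epsilon])=O(\gamma N\epsilon T)$. This proves the bound for `Block-UCB`.

The minimum in (4) is at most the weighted geometric mean
$$[(\rho\ell)^{1/3}]^{3/8}[\ell\rho^{-1/5}]^{5/8}=\ell^{3/4}.$$
Also, $\Lambda>1$ requires $1/\ell<\rho<\ell^5$, which is impossible when $D\le N$ because then $\ell=1$. This proves the assertions about $\Lambda$.

Finally, `Commit` explores and travels for at most $2D+q(n_0+3)$ steps. Each later step has expected regret at most
$$2\gamma N\,\mathbb E\max_k|\hat\mu_{k,n_0}-\mu_k|\lesssim\gamma N\sqrt{\ln(K)/n_0}.$$
Substituting the value of $n_0$ from Remark 1 and using $q\le T$ completes the proof. ∎

### C. PROOF OF THEOREM 2

Regret per step is nonnegative, so we may let the last phase run to completion. Within a phase, the algorithm has three properties.

- **(P1)** The price never increases, and while it equals $p$, the set of free level-$p$ slots only shrinks. Indeed, free slots keep their scores, and a released slot has level below the price.
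- **(P2)** At the start of each step, every held slot has level at least the price. The held slots are thus $N$ slots of highest level.
- **(P3)** An agent releases a slot only after reaching its node. Until then, the slot's score cannot change.

Let $\Phi(v,w)$ be the sum of the $N$ largest slot values when $(k,1)$ has value $v_k$ and $(k,i)$ has value $g_{k,i}w_k$ for $i\ge2$. Let $U^j$ be the upper index vector at the start of phase $j$, and define
$$\Gamma_j=\Phi(U^j,u)-\Phi(u,L^j\wedge u)\in[0,N],$$
where $\wedge$ denotes the coordinatewise minimum. Throughout phase $j$,
$$\Phi(u,L^j\wedge u)\le\Phi(U,L^j)\le\Phi(U^j,u)+N\xi.\tag{8}$$

Fix a phase and abbreviate $t=t_j$ and $\delta=\delta_j$. The parameter choices give $NT\epsilon^2\ge K$ and $T\epsilon^2\ge\max\{1,\ln K\}$. Consequently,
$$\epsilon\le\delta,\qquad DH\le\frac{t\delta}{32},\qquad \frac K\delta\le K\epsilon^{-1/3}\delta^{-2/3}\le Nt\delta,\qquad r(t/4)\lesssim\delta.\tag{9}$$

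**Lemma 4 (Travel).** *The number $W_j$ of moves in phase $j$, summed over agents, satisfies*
$$\mathbb EW_j\le O(Nt\delta)+\frac t8\,\mathbb E\Gamma_j.$$

*Proof.* Suppose $m_p$ distinct agents trade at price $p$. By (P1), a closed zone does not reopen at that price. Each agent therefore has at most one entry among the currently open zones. If at least $i$ zones are open, the chosen zone has at most $m_p/i$ earlier entries.

Order the initially open zones from last closed to first closed, placing any that never close first. At the last entry into the $i$th zone, at least $i$ zones were open. The total number of entries at price $p$ is thus at most
$$\sum_{i=1}^Q(1+m_p/i)\le Q+m_pH.$$

After an entry, the agent makes at most $D$ moves to reach its slot. Its later slots in that zone at that price have nondecreasing labels, so by (2) and (P3) they require at most $3D$ further moves. Trades occur only at prices $1\le p\le1/\delta$, and $DQ\le2K$. Including the initial assignment,
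$$W_j\le ND+8K/\delta+4DH\sum_pm_p.$$

Every price at which an agent trades lies between its final and initial levels. The number of such prices is at most one plus the difference of these levels. By (P2), the sum of the held levels lies between $\Phi(U,L^j)/\delta-N$ and $\Phi(U,L^j)/\delta$. Hence (8) gives
$$\sum_pm_p\le2N+(\Gamma_j+N\xi)/\delta.$$
Take expectations and apply (9) and Lemma 1(d). ∎

Let $S_s$ be the set of held slots and $U(s)$ the index vector at the start of step $s$ of the phase. Define
$$o_s=\sum_{k:(k,1)\in S_s}(U_k(s)-u_k).$$
In each step, the holder of a first slot either moves or records a new sample. Therefore
$$\sum_{s=1}^to_s\le W_j+Nt\delta+\sum_k\sum_{n\ge0}(z_{k,n}-\delta)^+.$$
Lemmas 1(c) and 4, together with (9), give
$$\mathbb E\sum_{s=1}^to_s\le O(Nt\delta)+\frac t8\,\mathbb E\Gamma_j.\tag{10}$$

The next lemma uses an exchange argument of the kind familiar from matroid bandits [13].

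**Lemma 5 (Value Gap).** *In every phase, $\mathbb E\Gamma_j\lesssim N\delta_j$.*

*Proof.* First suppose $t\ge4D$. Choose a step $s\le t/2$ with $o_s\le(2/t)\sum_{s'}o_{s'}$. Let $p$ be the price at that step and put $\theta=(p+1)\delta$. All free slots then have score below $\theta$, and all held slots have score at least $\theta-\delta$.

Write $\overline v_x$ and $\underline v_x$ for the values of slot $x$ in $\Phi(U^{j+1},u)$ and $\Phi(u,L^{j+1}\wedge u)$, respectively. Choose $N$ slots with the largest values $\overline v_x$, and let $A$ consist of those among them with $\overline v_x\ge\theta$. There are two kinds of slots in $A$.

- If $x=(k,1)\in A$, then $U_k(s)\ge\theta$. Thus $x\in S_s$ and $\overline v_x-\underline v_x\le U_k(s)-u_k$.
- If $x=(k,i)\in A$ with $i\ge2$, then $u_k\ge\theta$. By (P1), slot $(k,1)$ is held at step $s$ and is not released during the rest of the phase. Its holder records at least $t/2-D\ge t/4$ samples. Hence $L_k^{j+1}\ge u_k-r(t/4)$, and $\overline v_x-\underline v_x\le r(t/4)$.

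Complete $A$ to a set of $N$ slots using members of $S_s\setminus A$. Each added slot replaces one with $\overline v$-value below $\theta$. An added first slot $(k,1)$ has $\underline v$-value at least $\theta-\delta-(U_k(s)-u_k)$. Any other added slot has $\underline v$-value at least $\theta-\delta-\xi$, because $L_k^{j+1}\wedge u_k\ge L_k^j-\xi$. Each term of $o_s$ is used at most once, so
$$\Gamma_{j+1}\le o_s+N\big(\delta+\xi+r(t/4)\big).$$

By (9), (10), and Lemma 1(d),
$$\mathbb E\Gamma_{j+1}\le O(N\delta_j)+\tfrac14\mathbb E\Gamma_j.$$
This also holds when $t<4D$, since then $\delta_j>1$ and $\Gamma_{j+1}\le N$. As $\delta_j\le2\delta_{j+1}$, the ratios $a_j=\mathbb E\Gamma_j/(N\delta_j)$ satisfy $a_{j+1}\le O(1)+a_j/2$. Since $a_0\le1$, they are bounded by an absolute constant. ∎

We now bound the regret of step $s$. By concavity and monotonicity, $f_k(c)$ is at least the sum of any $c$ or fewer of its increments. The expected reward at step $s$ is therefore at least $\sum_{(k,i)\in S_s}g_{k,i}u_k$ minus the number of moving agents. By (P2) and (8),
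$$\sum_{(k,i)\in S_s}g_{k,i}u_k\ge\Phi(u,L^j\wedge u)-N\delta-N\xi-o_s.$$
On the other hand, $V(C^*,\mu)\le\Phi(U^j,u)+V(C^*,\mu-u)$. The regret of the phase is thus at most
$$t\big[V(C^*,\mu-u)+\Gamma_j+N\delta+N\xi\big]+\sum_so_s+W_j.$$
Its expectation is $O(Nt\delta)$ by Lemmas 1, 4, and 5 and (10). The regret of the phase is also at most $Nt$, because $f_k(c)\le c$. Summing over phases gives
$$\mathcal R(T)\lesssim N\sum_j\Big[\epsilon T^{3/5}t_j^{2/5}+\min\{t_j,DH\}\Big]\lesssim N\epsilon T+NDH\Big(1+\ln^+\frac{T}{DH}\Big).$$

It remains to remove $T$ from the logarithm. Put $a=\sqrt{NKT}/(NDH)$. Since $DH\le DQ\le2K$,
$$\frac T{DH}=\frac{NDH}{K}\,a^2\le2Na^2,\qquad\text{so}\qquad \ln^+\frac T{DH}\le\ln(2N)+2a.$$
Therefore $\mathcal R(T)\lesssim N\epsilon T+\sqrt{NKT}+NDH\log(2N)$. Substituting $\epsilon$ and using $H\lesssim\log(2K/D)$ proves the theorem. ∎

### D. PROOF OF THEOREM 3

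The weights in (b) are those of (3) with $\gamma=1$, so we begin with two bounds common to both parts. Fix a policy, and let $R^*$ be the supremum of its regret over Bernoulli instances.

*Travel.* Take two nodes at distance $D$. For one of them, at least half the agents start at distance at least $D/2$. Give that node reward one and all others reward zero. Each of the first $\lceil D/2\rceil-1$ steps has regret at least $\gamma N/2$. Hence
$$R^*\ge\gamma ND/8\qquad\text{if }D\ge3.\tag{11}$$
For $D\le2$, the diameter term is absorbed by the bounds below.

*Information.* Let $\mathbb P_0$ be the law of the interaction when all means are $1/2$. Let $\mathbb P_k$ be its law when $\mu_k$ alone is raised to $1/2+\Delta$, where $\Delta\le1/4$. Let $n_k$ count the steps in which node $k$ is occupied, and put
$$S=\sum_k\mathbb E_0n_k\ge T\ge K,\qquad w_k=\frac1{NT}\sum_{t=1}^Tc_{k,t}.$$
Then $w_k\in[0,1]$ and $\sum_kw_k=1$. Since $f_k(c)\le\gamma c$ with equality at $c=N$, the regret under $\mathbb P_k$ is at least
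$$\gamma NT\Delta(1-\mathbb E_kw_k).\tag{12}$$

The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0n_k\le3\Delta^2\,\mathbb E_0n_k.$$
By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_k\mathbb E_kw_k\le\frac1K+\sqrt{\frac{3\Delta^2S}{2K}}.$$
For $\Delta=\sqrt{K/(24S)}$, the right side is at most $3/4$. Thus (12) yields
$$R^*\ge\frac{\gamma NT}{20}\sqrt{\frac KS}.\tag{13}$$

*Part (a).* Under $\mathbb P_0$, a step in which the agents occupy more than one node has regret $(\gamma-1)N/2\ge\gamma N/4$. Writing $\bar R=R^*/(\gamma N)$, the expected number of such steps is at most $4\bar R$. Hence
$$S\le T+4\min\{N,K\}\bar R.$$
If $S\le2T$, then (13) gives $\bar R\gtrsim\sqrt{KT}$. Otherwise $S\le8\min\{N,K\}\bar R$, and (13) gives
$$\bar R^3\gtrsim\frac{KT^2}{\min\{N,K\}}\gtrsim\lceil K/N\rceil T^2.$$
Combining these alternatives with (11) proves (a).

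*Part (b).* Since $S\le\min\{N,K\}T$, inequality (13) gives both $R^*\gtrsim\sqrt{NKT}$ and $R^*\gtrsim N\sqrt T$. In view of (11), it remains to show $R^*\gtrsim N\sqrt{T\ln K}$ for $K\ge16$.

Take $\Delta=\frac14\sqrt{\ln(K)/T}$. The events $A_k=\{w_k>1/2\}$ are disjoint, so $\mathbb P_0(A_k)\le1/K$ for some $k$. For that $k$, data processing and the chain rule give
$$\mathbb P_k(A_k)\ln K-\ln2\le\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le4\Delta^2T=\tfrac14\ln K.$$
Therefore $\mathbb P_k(A_k)\le1/2$ and $\mathbb E_kw_k\le3/4$. By (12), $R^*\ge N\sqrt{T\ln K}/16$. ∎
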